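# The Price of Non-Composability: The Exact Exponent for Smoothing against Analytic Transformations

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing certifies an additive semantic transformation with a radius that does not depend on the input size. For general transformations that do not compose, existing certificates lose a power of the number of points $N$, in the radius or in the size of a parameter grid. We determine the true loss for uniformly analytic transformations with a fixed number $k$ of parameters. We consider smoothing with a small fixed distortion, and certificates that use the class probabilities at one input and hold for all base classifiers and all margins. In the worst case over transformations, the optimal radius per unit of margin is

$$(\log N)^{-\gamma_k+o(1)},\qquad \gamma_k=\frac14\log_2\frac{1}{1-2^{-1/k}} .$$

For one parameter this is $(\log N)^{-1/4+o(1)}$. The exponent is attained by composing random flows along Lie brackets, with recursively matched covariances. The matching impossibility result covers every smoothing distribution, including those that depend on the input.

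## 1 Introduction

A semantic attack on a point cloud changes a few parameters, such as the angle of a rotation or the strength of a taper. Chu, Li and Li (2022) sort these attacks into additive, composable and indirectly composable transformations. For an additive transformation, an attack only shifts the noise placed on the parameters. One estimate of the class probabilities then gives a certificate for clouds of any size.

For the last class, they add noise to every coordinate and certify each node of a parameter grid. One node covers a radius of order $N^{-1/2}$, so a $k$-parameter family needs about $N^{k/2}$ nodes. This leaves a basic question: how much of the loss is caused by non-composability itself, and how much by the choice of noise?

We answer it for analytic transformations. Attacks that do not compose generate a Lie algebra whose graded pieces grow at rate at most

$$q=\frac{1}{1-2^{-1/k}} .$$

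Noise that hides brackets of one weight creates new directions to hide at higher weights. We show that each doubling of the weight costs a factor $q^{1/4}$ in radius, and that about $\log_2\log N$ doublings are needed. This gives $\gamma_k=\frac14\log_2q$. For example, $\gamma_1=1/4$, $\gamma_2\approx0.44$ and $\gamma_3\approx0.57$.

Our **contributions** are as follows.

- We construct *bracket smoothing*. At fixed distortion, it certifies every analytic $k$-parameter transformation with radius at least $(\log N)^{-\gamma_k}(\log\log N)^{-O(1)}$ per unit of margin, without a grid.
- We construct analytic transformations for which no smoothing scheme of small distortion has a better exponent.
- We obtain the same exponent at any fixed confidence level, when the distortion is small enough and the attacker may chain transformations and their inverses.

The results are asymptotic, and we claim no gain at practical cloud sizes. The hard transformations couple different points and use their order. Particular transformations, such as additive ones, can do better than the worst case.

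### Related Work

**Smoothing against Semantic Transformations.** Fischer et al. (2020) and Li et al. (2021) extend the Gaussian certificate of Cohen et al. (2019) to transformation parameters. Li et al. (2021) and Chu et al. (2022) treat non-composable transformations by grids. Fischer et al. (2020) instead absorb the composition error with additive noise. When that error is quadratic in the parameters at every point, this supports a radius of order $N^{-1/4}$. Hao et al. (2022) absorb a similar residual with noise inside a surrogate network. These two-stage schemes are the closest predecessors of our construction. Alfarra et al. (2022) and Pérez et al. (2022) certify shifts of the smoothing parameter, which in general differs from smoothing the attacked input.

**Limits of Smoothing.** Yang et al. (2020), Blum et al. (2020) and Kumar et al. (2020) prove dimension-dependent limits for $\ell_p$ attacks, where the attacker controls every coordinate. Our attacker may control a single number.

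**Techniques.** Ordered products of exponentials of brackets are classical in control theory (Sussmann, 1986). Estimating them on shrinking complex domains, with a count of which terms can occur, comes from perturbation theory (Giorgilli and Locatelli, 1997). Our impossibility proof borrows the pruning used for isoperimetry in wreath products (Erschler, 2003) and the alternating flows of the method of refinements (Christ, 1998).

## 2 Analytic Transformation Attacks on Point Cloud Models

A point cloud is $x=(p_1,\dots,p_N)\in\mathbb R^{N\times3}$, with norm $\|x\|=\max_i|p_i|_2$. We use the same norm on $\mathbb C^{N\times3}$. Let $\mathcal X$ be the real unit ball, and let $\mathcal X_\delta$ be the set of complex clouds at distance less than $\delta$ from $\mathcal X$. For parameters, $|z|=\max_i|z_i|$. For multi-indices, $|\alpha|=\sum_i\alpha_i$. We fix $k\ge1$ and write $\gamma=\gamma_k$.

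### 2.1 Analytic Transformations

**Definition 1.** A transformation $\phi(x,z)$ is **analytic** if it is holomorphic on $\mathcal X_1\times\{z\in\mathbb C^k:|z|<1\}$, is real on real arguments, and satisfies $\phi(x,0)=x$ and $\|\phi(x,z)-x\|\le1$ on this domain.

By the Schwarz lemma, a bound $C$ in place of $1$ is removed by replacing $z$ with $z/C$. Rotation, shearing, twisting, tapering, linear maps and their compositions therefore qualify after a rescaling independent of $N$. So do transformations that couple points, such as the mean-shift step

$$p_i\mapsto p_i+\frac zN\sum_je^{-|p_i-p_j|_2^2}(p_j-p_i).$$

### 2.2 Threat Model and Certification Goal

A **smoothing scheme** is a Markov kernel that sends a cloud $x$ to a random cloud $K(x)$. Given base class probabilities $p(y\mid\cdot)$, the smoothed classifier maximizes $\mathbb E\,p(y\mid K(x))$ over $y$. Let $p_A\ge p_B$ be the two largest of these values.

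**Definition 2.** A scheme has **distortion** $\sigma$ if $\mathbb E\|K(x)-x\|\le\sigma$ for all $x\in\mathcal X$. It has **scale** $\rho$ against $\phi$ if

$$\mathrm{TV}\big(K(x),K(\phi(x,z))\big)\le|z|/\rho\qquad\text{for all }x\in\mathcal X,\ z\in(-1,1)^k .$$

A scheme of scale $\rho$ keeps the top class strictly on top whenever

$$|z|<\frac\rho2\,(p_A-p_B).\tag{1}$$

Conversely, if this guarantee holds for every base classifier, the scheme has scale $\rho/2$. To see this, let $x'=\phi(x,z)$, and let the event $A$ satisfy $\Pr[K(x)\in A]-\Pr[K(x')\in A]=\Delta$, the total variation distance. The binary classifier $\frac12+\frac12(1_A-\Pr[K(x')\in A])$ has margin $\Delta$ at $x$ and a tie at $x'$. Hence $|z|\ge\rho\Delta/2$.

The usual certificate $\frac\tau2(\Phi^{-1}(p_A)-\Phi^{-1}(p_B))$ implies (1) with $\rho$ of order $\tau$, so it is covered. Our **certification goal** is to determine

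$$\rho^*(k,N,\sigma)=\inf_{\phi\text{ analytic}}\ \sup\{\rho:\text{some scheme of distortion }\sigma\text{ has scale }\rho\text{ against }\phi\}.$$

**Theorem 1.** For every fixed $k\ge1$ and $\sigma\in(0,1/40]$,

$$\rho^*(k,N,\sigma)=(\log N)^{-\gamma_k+o(1)}\qquad\text{as }N\to\infty .$$

We also consider repeated attacks. A **chain** is a finite sequence of clouds in $\mathcal X$ in which, for each consecutive pair, one cloud is the image of the other under some $\phi(\cdot,z_i)$. Its **length** is $\sum_i|z_i|$. By the triangle inequality, (1) also holds for chains, with the length in place of $|z|$.

## 3 Bracket Smoothing for Analytic Transformations

### 3.1 Generators and Brackets

We first write an attack as motion along fixed vector fields.

**Lemma 1.** If $\phi$ is analytic, there are holomorphic vector fields $E_\alpha$ on $\mathcal X_{1/2}$, indexed by $\alpha\in\mathbb N^k\setminus\{0\}$ and real on real clouds, with $\|E_\alpha\|\le8^{|\alpha|}$. For $x\in\mathcal X$ and $|z|<1/8$, the path $x_t=\phi(x,tz)$, $0\le t\le1$, satisfies

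$$\dot x_t=\sum_\alpha t^{|\alpha|-1}z^\alpha E_\alpha(x_t).\tag{2}$$

Give $E_\alpha$ weight $|\alpha|$, and write $\mathrm{ad}_uv=Du\cdot v-Dv\cdot u$. Let $\mathfrak g_j$ be the real span of the iterated brackets of total weight $j$. By the Jacobi identity, its dimension is at most the number of words of weight $j$ in the letters $\alpha$. Since $\sum_\alpha q^{-|\alpha|}=(1-1/q)^{-k}-1=1$, induction on $j$ bounds this number by $q^j$. Thus

$$\dim\mathfrak g_j\le q^j .$$

### 3.2 The Smoothing Distribution

Let $n=\lceil\log_2(6N/\sigma)\rceil$ and $v_\alpha=r^{|\alpha|}E_\alpha$, where $r$ is chosen in Appendix A. We define independent random fields $\xi_j\in\mathfrak g_j$ for $j=1,\dots,n$ in turn. For each $\alpha$, a formal series $w_j^\alpha$ in a variable $t$ records the part of the attack $v_\alpha$ that is not yet hidden:

$$w_0^\alpha=t^{|\alpha|}v_\alpha,\qquad h_j^\alpha=[t^j]\,w_{j-1}^\alpha,\qquad w_j^\alpha=\sum_{m\ge0}t^{jm}\,\mathrm{ad}_{\xi_j}^m\left(\frac{w_{j-1}^\alpha}{m!}-\frac{t^jh_j^\alpha}{(m+1)!}\right).\tag{3}$$

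By induction, $w_j^\alpha=O(t^{j+1})$, and $h_j^\alpha\in\mathfrak g_j$ depends only on $\xi_1,\dots,\xi_{j-1}$. We shape $\xi_j$ by the second moment of these shifts. Write

$$\Sigma_j=\sum_{|\alpha|\le j}\mathbb E\,[h_j^\alpha\otimes h_j^\alpha]=\sum_{i=1}^{d_j}e_{ji}\otimes e_{ji}$$

with linearly independent $e_{ji}\in\mathfrak g_j$, so that $d_j\le q^j$. For a fresh $\zeta$ uniform in the Euclidean unit ball of $\mathbb R^{d_j}$, set

$$\xi_j=2j^2d_j\sum_i\zeta_ie_{ji}.\tag{4}$$

If $d_j=0$, then $\xi_j=0$.

**Definition 3 (Bracket Smoothing).** Let $e^\xi$ be the time-one flow of $\xi$, and let $U$ be independent and uniform in the real ball $\{\|U\|\le\sigma/2\}$. For real $x\in\mathcal X_{1/8}$, set

$$K(x)=e^{\xi_n}\circ\dots\circ e^{\xi_1}(x)+U .$$

Elsewhere set $K(x)=x$.

### 3.3 The Certificate

**Theorem 2.** There is a constant $C=C(k)$ with the following property. For every $N$, every $\sigma\in(0,1)$ and every analytic $\phi$, bracket smoothing moves each point by at most $\sigma$ and has scale

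$$\rho\ge\frac{\sigma}{C\,n^{\gamma_k}(\log_2n)^C},\qquad n=\lceil\log_2(6N/\sigma)\rceil .$$

We sketch the proof, which is in Appendix A. Moving $x$ along $v_\alpha$ has the same effect as moving each $\xi_j$ along $h_j^\alpha$, up to an error $2^{-n}$ that $U$ hides. Measured through moment tensors, $\xi_j$ exceeds the shifts it hides by a factor of about $q^{j/2}$. The order of the flows ensures that $\xi_j$ is only bracketed with terms of weight $i\ge j$. The exponent then comes from

$$q^{j/2}\,j^{\gamma j}\,i^{\gamma i}\le(i+j)^{\gamma(i+j)}\qquad(1\le j\le i),\tag{5}$$

which is an equality at $i=j$. Since $q^{1/2}=2^{2\gamma}$, inequality (5) is the bound $H_2(p)\ge2p$ for the binary entropy at $p=j/(i+j)\le1/2$.

## 4 Optimality against All Smoothing Schemes

**Theorem 3.** Let $k\ge1$ and $\varepsilon>0$. For all large $N$ there is an analytic $k$-parameter transformation with the following property. For every scheme $K$ of distortion $\sigma$, there are $x,x'\in\mathcal X$, joined by a chain of length at most $(\log N)^{-\gamma_k+\varepsilon}$, such that

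$$\mathrm{TV}(K(x),K(x'))\ge1-20\sigma-\varepsilon .$$

The proof is in Appendix B. It uses about $\log_2\log N$ blocks of points. The rotation angles of each block are driven by the tensor product of all earlier blocks. A set that is stable under the attack must spread in many directions of one block, and this forces it to spread in the next. The recursion realizes the equality case of (5) at every level, until the required spread exceeds the size of the cloud.

*Proof of Theorem 1.* Theorem 2 gives the lower bound on $\rho^*$. For $\sigma\le1/40$ and $\varepsilon\le1/4$, Theorem 3 and the triangle inequality give $\rho^*\le4(\log N)^{-\gamma+\varepsilon}$. ∎

**Corollary 1.** Fix $k$, $p\in(1/2,1)$ and $0<\sigma\le(1-p)/40$. Consider the largest chain length that a scheme of distortion $\sigma$ can certify for all base classifiers and all inputs with $p_A\ge p$. In the worst case over analytic transformations, it is $(\log N)^{-\gamma_k+o(1)}$.

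*Proof.* A scheme of scale $\rho$ certifies every length below $(p-\frac12)\rho$. Conversely, for $\varepsilon\le(1-p)/2$, Theorem 3 gives an event of probability at least $p$ under $K(x)$ and at most $1-p$ under $K(x')$. Its indicator is a base classifier whose smoothed prediction changes. ∎

## 5 Conclusion

For analytic transformations with a fixed number of parameters, the worst-case cost of non-composability is an explicit power of $\log N$. The optimal exponent is attained by noise drawn independently of the input. The impossibility result concerns model-agnostic certificates computed at one input, so it does not restrict methods that inspect the model or evaluate it on a grid. The exact lower-order factor remains open.

## Appendix A. Proof of Theorem 2: Certifying Analytic Transformations

### A.1 Proof of Lemma 1

The Schwarz lemma gives $\|\phi(x,z)-x\|\le|z|$. Let $|z|<1/8$. By Cauchy's estimate, $\phi(\cdot,z)-\mathrm{id}$ is $\frac12$-Lipschitz on the convex set $\mathcal X_{3/4}$. The contraction principle gives, for each $y\in\mathcal X_{1/2}$, a unique $\chi(y,z)\in\mathcal X_{3/4}$ with $\phi(\chi(y,z),z)=y$, and $\chi$ is holomorphic. Set

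$$E(y,z)=\sum_iz_i\,(\partial_{z_i}\phi)(\chi(y,z),z).$$

Cauchy's estimate for $t\mapsto\phi(x,tz)-x$ on $|t|<8$ gives $\|E\|\le1$. Hence $E=\sum_{\alpha\ne0}z^\alpha E_\alpha$ with $\|E_\alpha\|\le8^{|\alpha|}$. Finally, $t\dot x_t=E(x_t,tz)$, which is (2). ∎

### A.2 Moments of the Noise

Put $\Lambda=\log_2n$ and $\delta_j=\frac12-\frac{\log_2j}{4\Lambda}\in[\frac14,\frac12]$ for $j\le n$. Equip $\mathfrak g_j$ with the supremum norm $\|\cdot\|_j$ on $\mathcal X_{\delta_j}$. Since $\delta_{J-1}-\delta_J\ge1/(4\Lambda J)$, Cauchy's estimate gives

$$\|\mathrm{ad}_uv\|_{i+j}\le8\Lambda(i+j)\,\|u\|_i\|v\|_j\qquad(i+j\le n).\tag{6}$$

Let $s_j^2$ be the supremum of $|\sum_iB(e_{ji},e_{ji})|$ over bilinear forms $B$ of norm at most one on $\mathfrak g_j$. Taking $B$ to be the square of a linear functional shows that

$$\Big\|\sum_ic_ie_{ji}\Big\|_j\le s_j|c|_2 .$$

Each $h_j^\alpha$ lies in the span of the $e_{ji}$ almost surely. Write $|h_j^\alpha|_2$ for the Euclidean norm of its coordinates in this basis. The definition of $\Sigma_j$ gives $\sum_\alpha\mathbb E|h_j^\alpha|_2^2=d_j$. Therefore

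$$\mathbb E|h_j^\alpha|_2\le\sqrt{d_j},\qquad\mathbb E\|h_j^\alpha\|_j\le q^{j/2}s_j,\qquad\|\xi_j\|_j\le2j^2q^js_j .\tag{7}$$

The last bound loses $q^j$. The next lemma reduces the loss to about $q^{j/2}$ inside expectations.

**Lemma 2.** Let $\kappa_j=\min\{q^{j/2},\sqrt{2n}\}$ and $b_j=2j^2q^{j/2}\kappa_js_j$. For $m\le2n$, every $m$-linear form $B$ of norm at most one on $\mathfrak g_j$ satisfies

$$|\mathbb E\,B(\xi_j,\dots,\xi_j)|\le b_j^m .$$

*Proof.* The bound with $q^{j/2}$ in place of $\kappa_j$ follows from (7). We prove it with $\sqrt{2n}$ in place of $\kappa_j$. Odd moments vanish, so let $m$ be even.

Let $g$ be a standard Gaussian in $\mathbb R^{d_j}$. Both $g$ and $\sqrt{d_j}\,\zeta$ are rotation invariant, and $\mathbb E|\sqrt{d_j}\,\zeta|_2^m\le d_j^{m/2}\le\mathbb E|g|_2^m$. So the $m$-th moment tensor of $\sqrt{d_j}\,\zeta$ is that of $g$ times a number in $[0,1]$.

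By Wick's formula, the expectation of $B$ at $\sum_ig_ie_{ji}$ is a sum over at most $m^{m/2}$ pairings. Each term contracts $B$ with $m/2$ copies of $\Sigma_j$. Contracting one pair at a time bounds it by $s_j^m$. Multiplying by $(2j^2\sqrt{d_j})^m$ finishes the proof. ∎

### A.3 Solving the Recursion

Stage $j$ of (3) applies $\mathrm{ad}_{\xi_j}^m/m!$ to each term. A term of weight exactly $j$ receives the extra factor $m/(m+1)$, and no term has smaller weight. Thus $h_J^\alpha$ is a sum, with deterministic coefficients in $[0,1]$, of the terms

$$\frac{\mathrm{ad}_{\xi_{J-1}}^{m_{J-1}}}{m_{J-1}!}\cdots\frac{\mathrm{ad}_{\xi_1}^{m_1}}{m_1!}\,v_\alpha$$

over *admissible* sequences $(m_j)$, namely those with

$$|\alpha|+\sum_jjm_j=J,\qquad j\le|\alpha|+\sum_{i<j}im_i\quad\text{whenever }m_j>0 .$$

In particular, $m_j>0$ implies $j\le J/2$.

Expand both arguments of $\mathbb E\,B(h_J^\alpha,h_J^\alpha)$, where $B$ has norm at most one. Each term is a multilinear form in the $\xi_j$, with at most $2n$ slots for each $j$, and (6) bounds its norm. Integrate the independent $\xi_j$ one at a time using Lemma 2. The resulting double sum is a square. Summing over $\alpha$ and taking a square root gives

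$$s_J\le\sum_\alpha(8r)^{|\alpha|}\sum_{(m_j)\text{ admissible}}\ \prod_j\frac{(8\Lambda J\,b_j)^{m_j}}{m_j!}.\tag{8}$$

Put $\vartheta=1/(16\Lambda^2)$ and $W_{-1}=32k/\vartheta$. For $i\ge0$, put

$$W_i=W_{i-1}\,e^{1/\Lambda}\max_{2^i\le J<2^{i+1}}(J^4\kappa_J)^{1/J}.$$

**Lemma 3.** If $2^i\le J<2^{i+1}$ and $J\le n$, then $b_J\le\vartheta J^{-2}q^{J/2}J^{\gamma J}(rW_i)^J$.

*Proof.* We use induction on $J$. Every $j$ occurring in (8) is less than $2^i$, so the bound holds for $b_j$ with $W_{i-1}$. For an admissible sequence, applying (5) once per bracket gives

$$\prod_j\big(q^{j/2}j^{\gamma j}\big)^{m_j}\le J^{\gamma J}.$$

There are at most $k^m$ multi-indices of weight $m$. Dropping the constraints on $(m_j)$ in the remaining sum,

$$s_J\le J^{\gamma J}(rW_{i-1})^J\sum_{m\ge1}\Big(\frac{8k}{W_{i-1}}\Big)^m\exp\Big(8\Lambda J\sum_j\frac{\vartheta}{j^2}\Big)\le\frac\vartheta2\,J^{\gamma J}\big(rW_{i-1}e^{1/\Lambda}\big)^J .$$

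Multiply by $2J^2q^{J/2}\kappa_J$ and use the definition of $W_i$. ∎

We have

$$\ln\frac{W_i}{W_{i-1}}\le\frac1\Lambda+\frac{4(i+1)}{2^i}+\min\Big\{\ln q,\frac{\ln(2n)}{2^i}\Big\}.$$

The sum over $0\le i\le\Lambda$ is $O_k(1+\log\Lambda)$. Hence $W:=W_{\lfloor\Lambda\rfloor}\le C\Lambda^C$. Choose

$$\nu=\frac{\sigma}{1000},\qquad r=\frac{\nu}{q\,n^\gamma W}.$$

By (7) and Lemma 3,

$$\|\xi_j\|_j\le\nu^j,\qquad\mathbb E\|h_j^\alpha\|_j\le\nu^j,\qquad\sup_{\mathcal X_{1/2}}\|v_\alpha\|\le\nu^{|\alpha|}.\tag{9}$$

So the flows in Definition 3 exist, and $\|K(x)-x\|\le2\nu+\sigma/2\le\sigma$.

### A.4 From the Recursion to the Certificate

Write $G_\xi^t=e^{t^n\xi_n}\circ\dots\circ e^{t\xi_1}$. Fix $\alpha$ and a real $x\in\mathcal X_{1/8}$, and define

$$R(t)=\frac{d}{d\epsilon}\Big|_{\epsilon=0}G^t_{\xi-\epsilon h^\alpha}\big(x+\epsilon\,t^{|\alpha|}v_\alpha(x)\big).$$

The variational equation of a flow gives the following identities of Taylor series in $\tau$:

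$$De^{\tau\xi}\cdot w=\Big(\sum_m\frac{\tau^m\mathrm{ad}_\xi^m}{m!}w\Big)\circ e^{\tau\xi},\qquad\frac{d}{d\epsilon}\Big|_{0}e^{\tau(\xi+\epsilon h)}=\Big(\sum_m\frac{\tau^{m+1}\mathrm{ad}_\xi^m}{(m+1)!}h\Big)\circ e^{\tau\xi}.$$

Apply them to each flow in turn, with $\tau=t^j$, and compare with (3). This gives $R(t)=w_n^\alpha(G_\xi^t(x))=O(t^{n+1})$ as a series in $t$.

Let $S=(2\nu)^{|\alpha|}+\sum_j2^j\|h_j^\alpha\|_j$, so that $\mathbb ES\le6\nu$. For complex $|t|\le2$ and $|\epsilon|\le1/(32S)$, the total displacement in the definition of $R$ is at most $4\nu+\frac1{32}\le\frac1{16}$. All trajectories therefore stay in $\mathcal X_{1/4}$ and depend holomorphically on $(t,\epsilon)$. Cauchy's estimate gives $\|R(t)\|\le2S$. The Schwarz lemma then gives

$$\mathbb E\|R(1)\|\le2^{-n}.\tag{10}$$

Let $f$ be smooth with values in $[0,1]$. Put $\bar f(y)=\mathbb Ef(y+U)$ and $H(x)=\mathbb E\bar f(G_\xi^1(x))=\mathbb Ef(K(x))$. Shifting $U$ by a small vector $v$ changes its law by at most $1-(1-2\|v\|/\sigma)^{3N}$ in total variation. So $\bar f$ is $(6N/\sigma)$-Lipschitz. By the definition of $R$,

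$$DH(x)\,v_\alpha(x)=\sum_{j\le n}\mathbb E\,\partial_{\xi_j}\big[\bar f(G_\xi^1(x))\big][h_j^\alpha]+\mathbb E\,D\bar f(G_\xi^1(x))\,R(1).$$

The last term is at most $1$ in absolute value, by (10) and the choice of $n$.

In the $j$-th term, condition on all the noise except $\xi_j$. This fixes $h_j^\alpha$. Shifting the uniform law on a Euclidean ball of radius $T$ in $\mathbb R^d$ by $h$ changes it by at most $\sqrt d\,|h|_2/T$ in total variation. By (4) and (7), the $j$-th term is therefore at most $1/(2j^2)$ in absolute value. Hence $|DH(x)\,v_\alpha(x)|\le2$ for every $\alpha$.

Finally, let $x\in\mathcal X$ and $|z|\le r/(2k)$. The path in (2) stays in $\mathcal X_{1/8}$, and integrating along it gives

$$|H(\phi(x,z))-H(x)|\le2\sum_{m\ge1}\Big(\frac{k|z|}{r}\Big)^m\le\frac{4k|z|}{r}.$$

For larger $|z|$ the last bound is trivial. Taking the supremum over $f$ shows that $K$ has scale $r/(4k)$. ∎

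## Appendix B. Proof of Theorem 3: Optimality of the Exponent

Notation in this appendix is independent of Appendix A. For $w\ge2$, let $q_w>1$ solve $\sum_{1\le|\alpha|\le w}q_w^{-|\alpha|}=1$. Then $q_w\to q$ as $w\to\infty$. Fix $w$ and $\beta>0$ with

$$\gamma-\varepsilon<\beta<\tfrac14\log_2q_w .$$

Constants may depend on $k$, $w$ and $\beta$. For a large integer $L$, put

$$\eta=2^{-\beta L},\qquad d=\lceil L^{3/4}\rceil,\qquad p=\lceil\sqrt{L+1}\,\rceil .$$

### B.1 The Hard Transformation

Consider words $\omega$ in the letters $\alpha$ with $1\le|\alpha|\le w$. Let $n_0$ be the number of words of weight $d$. Induction on the weight gives $q_w^{d-w}\le n_0\le q_w^d$. The cloud has three parts.

- **Clock.** Two points, with first coordinates $c=(c_1,c_2)$.
- **Counters.** One point for each word $\omega$ of weight at most $d$, including the empty word $\varnothing$, with first coordinate $s_\omega$.
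- **Blocks.** For $j=1,\dots,L$, a block of $n_j$ points.

Let $\psi_0\in\mathbb R^{2n_0}$ list $\frac14\cos s_\omega$ and $\frac14\sin s_\omega$ over the words of weight $d$. For $j\ge1$, let $\psi_j\in\mathbb R^{2n_j}$ list the first two coordinates of the points of block $j$, divided by $4$. Put

$$\Psi_{-1}=1,\qquad\Psi_j=\psi_j\otimes\Psi_{j-1},\qquad n_j=\dim\Psi_{j-1}=\tfrac12(4n_0)^{2^{j-1}}\quad(j\ge1).$$

There are at most $2^{L2^L}$ points in total. Given $N$, take the largest $L$ with $2^{L2^L}\le N$, and leave the spare points fixed. Then $L=(1+o(1))\log_2\log N$.

On the counters, let $S_\alpha e_\omega=e_{\omega\alpha}$, read as zero if the weight exceeds $d$. With the factors in any fixed order, put

$$A(z)=\prod_{1\le|\alpha|\le w}\exp\Big(\eta^{|\alpha|}\prod_{i=1}^k\binom{z_i/\eta}{\alpha_i}\,S_\alpha\Big).$$

Define the polynomials

$$\varpi(z)=\prod_{i=0}^{w+2}(z_1-i\eta),\qquad\varpi_l(z)=\frac{\varpi(z)}{z_1-(w+l)\eta}\quad(l=1,2).$$

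Let $\tau_l$ be the value of $\varpi_l$ at $z_1=(w+l)\eta$, so that $\eta^{w+2}\le|\tau_l|=O(\eta)$. Assign distinct pairs $(i_1,i_2)\in\{1,\dots,p\}^2$ to $j=0,\dots,L$. For the pair assigned to $j$, put

$$c^{(j)}=(i_1\tau_1,i_2\tau_2),\qquad f_j(c)=\prod_{l=1,2}\ \prod_{0\le i\le p,\ i\ne i_l}\frac{c_l-i\tau_l}{3}.$$

Then $f_j$ vanishes at $0$ and at every $c^{(j')}$ with $j'\ne j$. Also $|f_j(c^{(j)})|\ge(\eta^{w+2}/3)^{2p}$.

The map $\phi_z=\phi(\cdot,z)$ makes three simultaneous updates.

1. It adds $\varpi_l(z)$ to $c_l$.
2. It replaces $s$ by $A(z)s+\varpi(z)f_0(c)\,e_\varnothing$.
3. It rotates point $i$ of block $j$ about the third axis by the angle $\varpi(z)f_j(c)(\Psi_{j-1})_i$.

Each $\phi_z$ is a bijection because the updates are triangular, and $\phi_0$ is the identity. The transformation is entire. On $\mathcal X_1$, the $f_j$ and the entries of the $\Psi_j$ have modulus at most one, and each $S_\alpha$ is a contraction in the maximum norm. So $\|\phi(x,z)-x\|=O(1)$ on the domain of Definition 1. A constant rescaling of $z$ makes $\phi$ analytic and changes chain lengths by a constant factor. We keep the unscaled parameter below.

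### B.2 Moves Realized by Short Chains

Let $Y=\mathbb R^{n_0}\times\dots\times\mathbb R^{n_L}$. For $u=(u_0,\dots,u_L)\in Y$, let $x(u)$ be the following cloud. Its counters of weight $d$ equal $u_0$. Point $i$ of block $j$ is $(\cos u_{ji},\sin u_{ji},0)$. All other coordinates are zero. We regard $\psi_j$ and $\Psi_j$ as functions of $u$. Put

$$a=(\eta/3)^{(w+3)(2p+1)},\qquad a_0=a\eta^d .$$

Define moves $T_j^t$ that change only $u_j$:

$$T_0^t:\ u_0\mapsto u_0+a_0t\quad(t\in\mathbb R^{n_0}),\qquad T_j^t:\ u_j\mapsto u_j+at\,\Psi_{j-1}(u)\quad(t\in\mathbb R,\ j\ge1).$$

**Lemma 4.** If $|u_0|_\infty\le3/4$ and $|t|_\infty\le1$, then $x(u)$ and $x(T_j^tu)$ are joined by a chain of length $2^{o(L)}\eta$.

*Proof.* Let $C_j$ consist of $i_1$ steps with $z=((w+1)\eta,0,\dots,0)$ and $i_2$ steps with $z=((w+2)\eta,0,\dots,0)$. It adds $c^{(j)}$ to the clock, acts linearly on the counters, and fixes the blocks.

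For a scalar $t\in[-1,1]$, the intermediate value theorem gives $z=(z_1,0,\dots,0)$ with $|z_1|\le\eta/2$ and $\varpi(z)f_j(c^{(j)})=at$. Put

$$W_j=\phi_z^{-1}C_j^{-1}\phi_zC_j .$$

Apply $W_j$ to a cloud with clock zero. The clock returns to zero. The step $\phi_z$ acts at clock $c^{(j)}$, where only $f_j$ is nonzero. The step $\phi_z^{-1}$ undoes a step taken at clock zero, where every $f_i$ vanishes.

*The case $j\ge1$.* Every $S_\alpha$ annihilates the counters of $x(u)$, so they never change. Hence $W_jx(u)=x(T_j^tu)$.

*The case $j=0$.* At $z=\eta\alpha$ with $1\le|\alpha|\le w$, the polynomials $\varpi,\varpi_1,\varpi_2$ vanish, so only the counters move. The matrix $A(\eta\alpha)$ is a product of integer powers of $\Gamma_{\alpha'}=\exp(\eta^{|\alpha'|}S_{\alpha'})$ over $\alpha'\le\alpha$, and $\Gamma_\alpha$ has power one. By induction, each $\Gamma_\alpha$ is a product of $O(1)$ such steps and their inverses.

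At clock zero, $W_0$ fixes the blocks and acts affinely on the counters. Make this action linear by adjoining a basis vector $e_*$ of weight $-1$, with $S_\alpha e_*=0$. Say that a matrix has *order $i$* if it raises weights by at least $i$. Then $W_0-I$ has order $1$, and the $e_\varnothing$ component of $W_0e_*$ is $at$. The matrix $\Gamma_\alpha-I$ has order $|\alpha|$, with leading part $\eta^{|\alpha|}S_\alpha$.

If $Z$ and $Z'$ have orders $i,i'\ge1$, the group commutator of $I+Z$ and $I+Z'$ equals $I+ZZ'-Z'Z$ up to order $i+i'+1$. Matrices of order $d+2$ vanish, and those of order $d+1$ act only on $e_*$. So for a word $\omega=\alpha_1\cdots\alpha_l$ of weight $d$, the iterated group commutator

$$[\Gamma_{\alpha_l},[\dots,[\Gamma_{\alpha_1},W_0]\dots]]$$

is exactly the translation of the counters by $a_0t\,e_\omega$. Composing $n_0$ of these gives $T_0^t$.

In both cases we use $O(n_02^dp)=2^{o(L)}$ steps, each with parameter $O(\eta)$. The clock and counters move by $o(1)$ in total, and the blocks stay on the unit circle. So the chain stays in $\mathcal X$. ∎

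### B.3 Stable Sets Must Be Large

Draw the coordinates of $t$ independently with density $(1-|t|)_+$, and put $P_jf(u)=\mathbb Ef(T_j^tu)$. Let $\theta=1/(64(L+1)^2)$. Call a Borel set $F\subset Y$ **thick** if $P_j1_F(u)\ge\theta$ for every $u\in F$ and every $j$.

**Lemma 5.** For large $L$, no nonempty thick set lies in an axis-parallel cube of side $2$.

*Proof.* Suppose $F$ is such a set.

*Dimensions.* Put $B=L^3$, $M_{-1}=1$ and $\mu_0=n_0$. Recursively, put

$$m_j=\lceil\mu_j/B^{j+1}\rceil,\qquad M_j=m_jM_{j-1},\qquad\mu_{j+1}=M_j .$$

Induction gives $M_j\ge B^{j+3}(n_0/B^4)^{2^j}$ for $j\ge0$.

*Distances.* Put $G=n_0^{1/4}/B^2$, which exceeds one for large $L$. Put $D_{-1}=1$ and $A_0=D_0=a_0$. For $j\ge1$, put $a_j=a$ and

$$A_j=aD_{j-1}G^{2^j},\qquad D_j=A_jD_{j-1}.$$

Induction gives $aD_j=(aa_0G^j)^{2^j}$ for $j\ge0$, and so

$$A_j=\big(aa_0G^{j+1}\big)^{2^{j-1}}\qquad(j\ge1).\tag{11}$$

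Let $\theta_j=(\theta/2)^{2^{j+1}}$. For large $L$ and $0\le j\le L$,

$$A_j\le\frac{\theta_{j-1}}{280}\,a_jD_{j-1}\sqrt{\mu_j},\qquad\log_2\Big(1+\frac{\sqrt{n_j}}{A_j}\Big)\le B^{j+1}.\tag{12}$$

The first inequality follows from $\theta_{j-1}/280\ge B^{-2^j}$, the bound on $M_{j-1}$, and $\sqrt{n_0}\ge B$. In the second, the left side is $O(2^jL^{7/4})$ by (11).

*Schedules.* A schedule is a sequence of indices. A run applies the corresponding moves with independent random parameters. For $i>j$, define the schedule $U_j[i]$ by

$$U_{-1}[i]=(i),\qquad U_j[i]=\big(U_{j-1}[j]\ \text{followed by}\ U_{j-1}[i]\big)\ \text{repeated }m_j\text{ times}.$$

It contains $i$ exactly $M_j$ times, and its other indices are at most $j$. Call a sequence of vectors *$D$-independent* if each is at distance at least $D$ from the span of its predecessors.

We prove two statements by induction, for runs from any point of $F$.

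- **(I$_j$)** For $j<i\le L$, with probability at least $(2\theta_j)^{M_j}$, the run of $U_j[i]$ stays in $F$ and the values of $\Psi_j$ at its $i$-moves are $D_j$-independent.
- **(E$_j$)** For every subspace $V\subset\mathbb R^{2n_j}$ with $\dim V<m_j$, with probability at least $\frac12(2\theta_{j-1})^{M_{j-1}}$, the run of $U_{j-1}[j]$ stays in $F$ and ends with $\operatorname{dist}(\psi_j,V)\ge A_j$.

Statement (I$_{-1}$) is thickness.

*From (I$_{j-1}$) to (E$_j$).* Let $Z$ be the set of values of $u_j$ in the cube for which $\operatorname{dist}(\psi_j,V)<A_j$. The projections of $\psi_j$ onto $V$ lie in a ball of radius $\sqrt{n_j}/4$. By (12), this ball has an $A_j$-net of size at most

$$(1+\sqrt{n_j}/A_j)^{\dim V}\le2^{\mu_j}.$$

On the cube, $|\psi_j(u)-\psi_j(u')|_2\ge|u_j-u_j'|_2/7$. Two points of $Z$ assigned to the same net point have values of $\psi_j$ within $4A_j$. So $Z$ is covered by $2^{\mu_j}$ Euclidean balls of radius $28A_j$.

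For $j\ge1$, condition on the parameters of all moves with index below $j$. The $j$-moves do not affect the lower coordinates, so this fixes the values $v_1,\dots,v_{\mu_j}$ of $\Psi_{j-1}$ at the $j$-moves. The total change in $u_j$ is $a\sum_lt_lv_l$, where $(t_l)$ has density at most one. If the $v_l$ are $D_{j-1}$-independent, this linear map multiplies $\mu_j$-dimensional volume by at least $(a_jD_{j-1})^{\mu_j}$. For $j=0$, the map $t\mapsto a_0t$ has the same property.

A $\mu$-dimensional ball of radius $R$ has volume at most $(5R/\sqrt\mu)^\mu$. By (12), the probability that independence holds and the run ends with $u_j\in Z$ is at most

$$2^{\mu_j}\Big(\frac{140A_j}{a_jD_{j-1}\sqrt{\mu_j}}\Big)^{\mu_j}\le\theta_{j-1}^{\mu_j}\le\tfrac12(2\theta_{j-1})^{M_{j-1}}.$$

Subtracting this from the probability in (I$_{j-1}$) proves (E$_j$).

*From (I$_{j-1}$) and (E$_j$) to (I$_j$).* In each of the $m_j$ repetitions, apply (E$_j$) to the first half, with $V$ spanned by the values of $\psi_j$ reached in the earlier repetitions. Apply (I$_{j-1}$) to the second half, during which $\psi_j$ is constant. All these events hold with probability at least

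$$\Big(\tfrac12(2\theta_{j-1})^{2M_{j-1}}\Big)^{m_j}\ge(2\theta_j)^{M_j}.$$

Consider the value $\psi_j\otimes\Psi_{j-1}$ at an $i$-move. Let $e$ be the unit vector along the component of $\psi_j$ orthogonal to $V$. Let $e'$ be the unit vector along the component of $\Psi_{j-1}$ orthogonal to its values at earlier $i$-moves of the same repetition. Then $e\otimes e'$ is orthogonal to the values of $\Psi_j$ at all earlier $i$-moves. Its inner product with the current value is at least $A_jD_{j-1}=D_j$. This proves (I$_j$).

*Contradiction.* Statement (E$_L$) with $V=\{0\}$ gives $A_L\le\sqrt{n_L}$. By (11), $aa_0G^{L+1}\le2\sqrt{n_0}=2^{O(d)}$. However, $\log(1/a)=O(L^{3/2})=o(dL)$ and $\log B=o(d)$, so

$$\log_2\big(aa_0G^{L+1}\big)=\Big(\tfrac14\log_2q_w-\beta+o(1)\Big)\,dL .$$

This is impossible for large $L$, by the choice of $\beta$. ∎

### B.4 A Spectral Gap on Small Cubes

For each $j$, the maps $T_j^t$ preserve Lebesgue measure and are additive in $t$. Each coordinate of $t$ is distributed as the difference of two independent uniform variables on $[0,1]$. Hence $P_j$ is a positive semidefinite contraction on $L^2(Y)$. Let $P$ be the average of $P_0,\dots,P_L$.

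**Lemma 6.** For every axis-parallel cube $Q$ of side $2$,

$$\|1_QP1_Q\|\le1-\frac1{4(L+1)^2}.$$

*Proof.* Start with $F=Q$ and cycle through the indices $j$ indefinitely. At each stage, delete all $u\in F$ with $P_j1_F(u)<\theta$. By bounded convergence the limiting set is thick, so it is empty by Lemma 5. Thus $Q$ is partitioned into the sets $R_j$ of points deleted under index $j$.

Let $f$ be supported in $R_j$. The pair $(u,T_j^tu)$ has a symmetric law when $u$ is weighted by Lebesgue measure. At the cost of a factor two in bounding $\langle f,P_jf\rangle$, we may keep only the pairs in which $T_j^tu$ is still present when $u$ is deleted. Given $u\in R_j$, this event has probability less than $\theta$. Cauchy–Schwarz gives

$$\langle f,P_jf\rangle\le2\sqrt\theta\,\|f\|_2^2=\frac{\|f\|_2^2}{4(L+1)}.$$

Now let $f$ be a unit vector supported in $Q$. Choose $j$ so that $g=f1_{R_j}$ has $\|g\|_2^2\ge1/(L+1)$. Then

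$$\langle g,P_jf\rangle\le\langle g,P_jg\rangle^{1/2}\le\tfrac12\|g\|_2^2 .$$

Since $\langle g,f\rangle=\|g\|_2^2$, it follows that $\|(I-P_j)f\|_2\ge\frac12\|g\|_2$. As $0\preceq P_j\preceq I$,

$$\langle f,(I-P_j)f\rangle\ge\|(I-P_j)f\|_2^2\ge\frac1{4(L+1)}.$$

The other indices contribute nonnegative terms, so averaging proves the lemma. ∎

### B.5 Completing the Proof

Let $K$ have distortion $\sigma$. Reduce $u_1,\dots,u_L$ modulo $2\pi$, and normalize Lebesgue measure so that $\Omega=\{|u_0|_\infty\le1/2\}$ has mass one. Choose a finite $\frac1{20}$-net of $x(\Omega)$. For a net point $b$, let $p_b(u)$ be the probability that $b$ is the net point nearest to $K(x(u))$, with ties broken in a fixed order.

Let $u\in\Omega$. If $\|K(x(u))-x(u)\|\le1/10$, the nearest net point is within $1/4$ of $x(u)$. By Markov's inequality,

$$\sum_{b:\ \|b-x(u)\|>1/4}p_b(u)\le10\sigma .\tag{13}$$

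Define

$$g_b(u)=\sqrt{p_b(u)}\;1\big[u\in\Omega,\ \|x(u)-b\|\le\tfrac14\big],$$

so that $\sum_b\|g_b\|_2^2\le1$. Put $m=4L(L+1)^2$. The support of $g_b$ lifts to a cube of side $1$ in $Y$. A run of $m$ moves changes each coordinate by at most $ma=o(1)$, so it stays in the concentric cube of side $2$. That cube projects injectively. Lemma 6 therefore gives

$$\sum_b\langle g_b,P^mg_b\rangle\le e^{-L}.$$

Draw $u$ uniformly from $\Omega$, and let $u'$ be the result of $m$ steps of $P$. Since $n_0ma_0=o(1)$, we have $u'\in\Omega$ with probability at least $1/2$. So some run has $u,u'\in\Omega$ and $\sum_bg_b(u)g_b(u')\le2e^{-L}$. By (13),

$$1-\mathrm{TV}\big(K(x(u)),K(x(u'))\big)\le\sum_b\min\{p_b(u),p_b(u')\}\le2e^{-L}+20\sigma .$$

Every state of this run has $|u_0|_\infty\le3/4$. By Lemma 4, $x(u)$ and $x(u')$ are joined by a chain of length

$$m\,2^{o(L)}\eta=(\log N)^{-\beta+o(1)}.$$

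For large $N$, this length is at most $(\log N)^{-\gamma+\varepsilon}$, and $2e^{-L}\le\varepsilon$. ∎
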